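# How Far Can Collinearity Hide a Relevant Input? Sharp Lower Bounds for Trigger Indices and Shapley Effects with Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trigger index of Vannucci (2026) vanishes for an irrelevant input when the inputs are independent. We determine how small it can be for a relevant input when they are dependent. Let the inputs be Gaussian with covariance condition number at most $\kappa>1$, and let the Hermite components of the response obey a fixed superexponentially decreasing bound. For an input with total effect $\tau$, put $d=\log(1/\tau)\big/\big(2\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\big)$. As the dimension $p\to\infty$ and then $\tau\to0$, the smallest possible Shapley effect is asymptotic to $\tau/d^2$. The infimum of the trigger index, taken also over the noise level, is asymptotic to $c_4\tau^2/d^2$, where $c_4\in[1/4,1]$ is given by a Nikolskii constant. For linear responses, $\kappa\ge2$ and $\tau$ below an absolute constant, the smallest Shapley effect has order $\tau/\min\{p,\kappa\log^2(1/\tau)\}$, uniformly in all three parameters.

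## 1 Introduction

Global Sensitivity Analysis (GSA) is often used to decide which inputs of a system can be discarded. This use needs two guarantees: an irrelevant input should receive a small index, and an input with a small index should be dispensable.

Vannucci (2026), building on Becker et al. (2021), proposed a structural index for observational data. It records how the root mean squared prediction error changes when one input is switched on or off in a random subset of predictors. Theorem 3 of that paper gives the first guarantee for independent inputs. The converse, and the behavior of the index under dependence, are left open.

A natural measure of dispensability is the total effect $\tau$, the fraction of systematic variance lost when the input is removed from the full model. That $\tau>0$ forces a positive index is easy to see (Section 2), but the resulting bound tends to zero with the number $p$ of inputs. The difficulty is that a typical subset omits many predictors. Their omitted-variable bias may cancel the contribution of the input under study.

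Three lines of earlier work bear on this question. The first concerns the Shapley effect, which averages over almost the same subsets. Under independence it lies between the first-order and total indices (Owen, 2014), but this ordering fails under dependence (Iooss and Prieur, 2019). Owen and Prieur (2017) give a formula for Gaussian linear models. Verdinelli and Wasserman (2024) compare the Shapley and total effects, and the bound $\tau/p$ is immediate from the subset average that they use. The second line studies cancellation in partial correlations, through the failure of strong faithfulness (Uhler et al., 2013). The third gives guarantees for discarding features from aggregate SHAP values, which are computed on the product of the marginal distributions (Bhattacharjee et al., 2025). We know of no earlier sharp, dimension-free lower bound for the trigger index or the Shapley effect in terms of the total effect.

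We obtain such bounds for Gaussian inputs with bounded condition number and smooth responses, with no faithfulness assumption. In an independent additive model the Shapley effect equals $\tau$, and the trigger index is on the scale $\tau^2$. In high dimension, collinearity can reduce both by a factor of order $\log^2(1/\tau)$ and no more. We find the exact asymptotic constants. The proof shows that an averaged regression coefficient is an analytic function of the omission rate on a certain ellipse. Conversely, every small analytic function on a slightly larger ellipse can be reproduced by the partial covariances of a linear model.

Section 2 defines the indices. Section 3 proves the lower bounds. Section 4 constructs extremal models and derives the exact constants. Section 5 gives an explicit example whose dimension has the optimal order, and Section 6 concludes.

## 2 Subset-Based Sensitivity Measures

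Let $Y=f(X)+\varepsilon$, where $X=(X_1,\dots,X_p)$, $p\ge3$, and $\varepsilon$ is centered and independent of $X$, with variance $\sigma^2\ge0$. Normalize so that $\mathbb Ef=0$ and $\operatorname{Var}f=1$. For $S\subseteq[p]$, write $E_Sf=\mathbb E[f\mid X_S]$ and
$$v(S)=\|E_Sf\|^2,\qquad q(S)=\sqrt{\sigma^2+1-v(S)}.$$
Thus $q(S)$ is the optimal prediction loss. Fix an input $i$, and let $\sim i=[p]\setminus\{i\}$. Its gain on $S\subseteq{\sim}i$ and its total effect are
$$\Delta(S)=v(S\cup i)-v(S)=\|E_{S\cup i}f-E_Sf\|^2,\qquad \tau=\Delta({\sim}i).$$
We assume $\tau>0$ throughout.

For a random subset $\gamma$, let $\gamma^{(i)}$ be $\gamma$ with the membership of $i$ reversed. The population trigger index is
$$T=\frac{\mathbb E\big(q(\gamma^{(i)})-q(\gamma)\big)^2}{4\operatorname{Var}q(\gamma)},$$
with $T=\infty$ if the denominator vanishes. Vannucci's index $T^s$ draws $|\gamma|$ uniformly from $\{2,\dots,p-1\}$, and then draws a uniform subset of that size.

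We also use mixtures of independent omissions. Given a probability measure $\nu$ on $[0,1]$, draw $u\sim\nu$ and omit each input independently with probability $u$. Call the resulting index $T^\nu$. We write $\mathbb E_u$ for expectation over $S\subseteq{\sim}i$ at omission rate $u$. The subset law of Becker et al. (2021) corresponds to $\nu=\delta_{1/2}$.

Lebesgue measure makes $|\gamma|$ uniform on $\{0,\dots,p\}$. This law is at total variation distance $3/(p+1)$ from Vannucci's, and it defines the Shapley effect
$$\phi=\int_0^1\mathbb E_u\Delta(S)\,du.$$
Appending independent irrelevant inputs changes neither $\phi$ nor $T^\nu$.

**Lemma 1.** *Let $S=\gamma\setminus\{i\}$ and $\Lambda(S)=1+4(1-v(S))$. For every input distribution and every law of $\gamma$,*
$$T\ge\mathbb E\frac{\Delta(S)^2}{\Lambda(S)}\ge\frac15\,\mathbb E\Delta(S)^2 .$$
*If $\operatorname{Var}v(\gamma)>0$, then $T\to\mathbb E\Delta(S)^2/(4\operatorname{Var}v(\gamma))$ as $\sigma\to\infty$.*

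*Proof.* The loss ranges over an interval of length $\omega=\sqrt{1+\sigma^2}-\sigma$, so $4\operatorname{Var}q\le\omega^2$. Also $\Delta(S)\le2q(S)\,(q(S)-q(S\cup i))$. Since $\omega\le1$ and $2\omega\sigma\le1$, we have $4\omega^2q(S)^2\le\Lambda(S)\le5$. This proves the inequalities. The limit follows from $2\sigma(q-\sigma)\to1-v$. ∎

Keeping only the subset ${\sim}i$ gives
$$\phi\ge\frac\tau p,\qquad T^s\ge\frac{\tau^2}{5p(p-2)}.\tag{1}$$
The second inequality is the qualitative converse of the variable-selection property. Our concern is how far (1) can be improved.

## 3 Lower Bounds under Collinearity

We use two assumptions.

**Assumption 1 (Bounded collinearity).** *$X\sim N(0,\Sigma)$ and $\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)\le\kappa$, where $\kappa>1$.*

The indices do not change when individual inputs are rescaled. It is therefore enough that some rescaling of the inputs satisfies Assumption 1.

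**Assumption 2 (Smooth response).** *In the expansion $f=\sum_{m\ge1}f_m$ into Hermite components of degree $m$, we have $\|f_m\|\le b_m$. Here $(b_m)$ is a fixed sequence with $b_1=1$ and $b_m^{1/m}\to0$.*

Linear responses always satisfy Assumption 2. Suitable sequences also cover polynomials of bounded degree, and sines and exponentials of linear forms with bounded variance. Some restriction is needed: with independent standard normal inputs, $f=\sqrt\tau X_1\cdots X_{p-1}+\sqrt{1-\tau}X_p$ gives $X_1$ the Shapley effect $\tau/(p-1)$.

Put
$$\rho(\kappa)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \mathcal E_\kappa=\Big\{u\in\mathbb C:|u|+|1-u|<\frac{\kappa+1}{\kappa-1}\Big\}.$$
We abbreviate $\rho(\kappa)$ to $\rho$. We use three classical facts of Chebyshev and Bernstein.

* **(A)** For each $k$ there is a polynomial $\chi_k$ of degree $k$ with $\chi_k(0)=1$ and $|\chi_k|\le2\rho^k$ on $[1/\kappa,1]$.
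* **(B)** A polynomial of degree $k$ that is bounded by $1$ on $[0,1]$ is bounded by $\rho^{-k}$ on $\mathcal E_\kappa$.
* **(C)** An analytic function bounded by $1$ on $\mathcal E_\kappa$ is within $C_\kappa\rho^k$ of a polynomial of degree at most $k$, uniformly on $[0,1]$.

### 3.1 A Bound in Finite Dimension

To follow an input as other predictors are removed, we use a signed version of its gain. Let $e=(f-E_{\sim i}f)/\sqrt\tau$. This unit vector is orthogonal to all functions of $X_{\sim i}$. Define
$$a(S)=\langle e,E_{S\cup i}f\rangle=\langle e,E_{S\cup i}f-E_Sf\rangle .$$
Then
$$a(S)^2\le\Delta(S),\qquad a({\sim}i)=\sqrt\tau.\tag{2}$$
In a linear model, $a(S)$ is a fixed multiple of the coefficient of $X_i$ in the regression on $X_{S\cup i}$.

**Polynomial approximation.** Rescale so that the spectrum of $\Sigma$ lies in $[1,\kappa]$. Let $\tilde X=\Sigma^{-1}X$, so that $\langle\tilde X_j,X_k\rangle=\delta_{jk}$. On the linear span $\mathcal H$ of the inputs, define
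$$H_S=\sum_{j\notin S}\langle\tilde X_j,\cdot\rangle\tilde X_j .$$
The kernel of $H_S$ is the span of $X_S$; let $\Pi_S$ be the orthogonal projection onto it. The nonzero eigenvalues of $H_S$ are those of the Gram matrix $(\Sigma^{-1})_{S^c,S^c}$, so they lie in $[1/\kappa,1]$.

The Hermite components of degree $m$ form the $m$th symmetric tensor power of $\mathcal H$, on which $E_S$ acts as $\Pi_S^{\otimes m}$ (Janson, 1997, Chapter 4). On this space let
$$\mathbf H_S=H_S\otimes I\otimes\dots\otimes I+\dots+I\otimes\dots\otimes I\otimes H_S .$$
Then $E_S$ is the projection onto the kernel of $\mathbf H_S$, and the nonzero spectrum of $\mathbf H_S$ lies in $[1/\kappa,m]$. Both $H_S$ and $\mathbf H_S$ are linear in the omission indicators.

**Theorem 1.** *Under Assumption 1, let $f$ be a polynomial of degree at most $m$, and put $D=\lceil\frac12\sqrt{m\kappa}\log(16/\sqrt\tau)\rceil$. Then*
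$$\phi\ge\frac{\tau}{\min\{p,128D^2\}}.$$
*If $p\ge40D^2$, then also $T^s\ge\tau^2/(10240D^2)$, at every noise level.*

*Proof.* By (1) we may assume $p\ge40D^2$. Take $\chi_D$ from (A) with $m\kappa$ in place of $\kappa$, and let
$$\tilde a(S)=\langle e,\chi_D(\mathbf H_{S\cup i}/m)f\rangle.$$
This is a polynomial of degree at most $D$ in the indicators. Since $\log(1/\rho(m\kappa))\ge2/\sqrt{m\kappa}$, we have $|\tilde a-a|\le\sqrt\tau/8$.

The average of $\tilde a$ over sets of size $k$ equals $F(k)$, for a polynomial $F$ of degree at most $D$. By (2), $M=\max_{[0,p-1]}|F|\ge7\sqrt\tau/8$. Markov's inequality for polynomials gives $|F'|\le2D^2M/(p-1)$ on $[0,p-1]$. Hence $|F|\ge M/2$ on a subinterval of length $(p-1)/(4D^2)$.

This subinterval contains at least $(p-1)/(4D^2)-4\ge p/(8D^2)$ integers from $\{2,\dots,p-2\}$. At each of these sizes the average of $a$ exceeds $\sqrt\tau/4$ in absolute value. By (2) and Jensen's inequality, the averages of $\Delta$ and $\Delta^2$ are at least $\tau/16$ and $\tau^2/256$.

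Each such size of $S=\gamma\setminus\{i\}$ has probability $1/p$ under the Shapley law. Under Vannucci's law it has probability $(p+1)/(p(p-2))\ge1/p$. In both cases $S$ is uniform given its size. Summing over these sizes and applying Lemma 1 completes the proof. ∎

### 3.2 The Omission Profile

Exact constants require more information. Define the *omission profile* $g(u)=\mathbb E_ua(S)$. By (2),
$$g(0)=\sqrt\tau,\qquad \mathbb E_u\Delta(S)\ge g(u)^2.\tag{3}$$

**Theorem 2.** *Under Assumptions 1 and 2, let $\kappa_1>\kappa$. Then $g=\sum_{k\ge0}g_k$, where $g_k$ is a polynomial of degree at most $k$ and $\sup_{[0,1]}|g_k|\le C\rho(\kappa_1)^k$. Moreover, $|g|\le C$ on $\mathcal E_{\kappa_1}$. The constant depends only on $\kappa$, $\kappa_1$ and $(b_m)$.*

*Proof.* Put $\rho_1=\rho(\kappa_1)$, $A_0=I$ and $A_k=\chi_k(H_{S\cup i})-\chi_{k-1}(H_{S\cup i})$ for $k\ge1$. By (A), $\Pi_{S\cup i}=\sum_kA_k$, and $\|A_k\|\le4\rho^{k-1}$ for $k\ge1$. Thus
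$$\sum_k\|A_k\|\rho_1^{-k}\le C':=1+\frac4{\rho_1-\rho}.$$
Expand $\Pi_{S\cup i}^{\otimes m}$ and collect the products $A_{k_1}\otimes\dots\otimes A_{k_m}$ with $k_1+\dots+k_m=k$. Their sum has norm at most $(C')^m\rho_1^k$, and degree at most $k$ in the indicators.

Apply this sum to $f_m$, pair the result with $e$, sum over $m$, and take $\mathbb E_u$. This defines $g_k$, with constant $\sum_m(C')^mb_m<\infty$. For the last assertion, apply the first with a value between $\kappa$ and $\kappa_1$, and use (B). ∎

**Relationship with existing methods.** Chebyshev approximation was used to bound entries of inverse matrices by Demko et al. (1984). Averaging over subsets of a given size and then applying Markov's inequality is the polynomial method of Minsky and Papert (1969) and Nisan and Szegedy (1994).

For linear $f$, an eigenvalue argument in the spirit of Das and Kempe (2011) gives $\mathbb E_u\Delta\ge\tau-\kappa u$, and hence $\phi\ge\tau^2/(2\kappa)$. Theorem 1 replaces the loss $1/\tau$ in that bound by $\log^2(1/\tau)$.

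## 4 Extremal Dependency Structures

### 4.1 Realizing a Prescribed Function

We now show that linear models can imitate any small analytic function on an ellipse slightly larger than $\mathcal E_\kappa$. They are assembled from the following block.

**Scenario 1.** Fix $w\in[-1,1]$ and put $\alpha=(1+w)/2$. Let $\Gamma$ be the orthogonal projection onto a uniformly random subspace of $\mathbb R^n$ of dimension $\lfloor\alpha n\rfloor$. Given $\Gamma$, let
$$W\sim N\big(0,\,I+(\kappa-1)\Gamma\big).$$
Omit each coordinate independently with probability $u$, and let $S$ be the retained set. Let $c_n(u,w)\in[0,\kappa]$ be the mean, over $\Gamma$ and $S$, of the Gaussian conditional variance $\operatorname{Var}(W_1\mid W_S)$.

Write $z=1-2u$, $\xi=(\kappa+1)/(\kappa-1)$ and
$$R(z,w)=\sqrt{(\xi-zw)^2-(1-z^2)(1-w^2)} .$$
This is the distance from $z$ to the point with abscissa $\xi w$ on the ellipse with foci $\pm1$ and semi-major axis $\xi$.

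**Lemma 2.** *As $n\to\infty$,*
$$c_n(u,w)\to c(u,w):=u+\frac{\kappa-1}4\big(R(z,w)+1+w-z-\xi\big).$$
*In particular, $0\le c\le\kappa$, $c(0,w)=0$ and $c(u,-1)=u$.*

*Proof.* Let $U$ project onto the omitted coordinates, and put $x=1-1/\kappa$. The precision matrix is $I-x\Gamma$. The conditional covariance of the omitted coordinates is the inverse of the corresponding principal submatrix. By exchangeability,
$$c_n=u+\sum_{k\ge1}x^k\,\mathbb E\,n^{-1}\operatorname{Tr}(U\Gamma)^k .$$

The projections $U$ and $\Gamma$ are asymptotically free (Collins and Śniady, 2006). Their normalized moments, which lie in $[0,1]$, therefore converge to those of two free projections of traces $u$ and $\alpha$. Let $\psi\ge0$ be the limit of the series.

If $u\alpha=0$, then $\psi=0$, in agreement with the stated formula. Otherwise we use the $S$-transform, which is multiplicative for free variables and equals $(1+y)/(t+y)$ for a projection of trace $t$ (Voiculescu et al., 1992, Section 3.6). It gives
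$$\psi(1+\psi)=x(u+\psi)(\alpha+\psi).$$
The discriminant of this quadratic is $x^2R^2/4$. Its only nonnegative root is
$$\psi=\frac{x(u+\alpha)-1+xR/2}{2(1-x)}=\frac{\kappa-1}{4}(R+1+w-z-\xi).\qquad∎$$

**Lemma 3.** *Let $1<\kappa_0<\kappa$. Let $g$ be analytic on $\mathcal E_{\kappa_0}$ and real on the real axis, with finite supremum norm $\|g\|_\infty$. There is a signed measure $\mu$ on $[-1,1]$, with total variation $\|\mu\|\le C_{\kappa_0,\kappa}\|g\|_\infty$, such that*
$$g(u)=g(0)+\int c(u,w)\,d\mu(w),\qquad 0\le u\le1 .$$

*Proof.* Let $P_k$ be the Legendre polynomials. The Legendre functions of the second kind have the classical representations
$$Q_k(\xi)=\frac12\int_{-1}^1\frac{P_k(y)}{\xi-y}\,dy=\int_0^\rho\frac{s^k\,ds}{\sqrt{1-2\xi s+s^2}} .$$
We use Neumann's formula (Hobson, 1931):
$$\int_{-1}^1\frac{P_k(w)}{R(z,w)}\,dw=2P_k(z)Q_k(\xi).\tag{4}$$
It also follows from the Funk–Hecke formula on the sphere, because $1/R$ is the average over $\theta$ of $\big(\xi-zw-\sqrt{(1-z^2)(1-w^2)}\cos\theta\big)^{-1}$.

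For $k\ge1$, both families satisfy the recurrence $(2k+1)yP_k(y)=(k+1)P_{k+1}(y)+kP_{k-1}(y)$. Put $B_k=P_{k+1}-P_{k-1}$. Integrate by parts, using $\partial_wR=(w-\xi z)/R$ and $R(z,\pm1)=\xi\mp z$. Then (4) and the recurrence give
$$\int_{-1}^1P_k'(w)R(z,w)\,dw=(\xi-z)-(-1)^k(\xi+z)+\frac{2k(k+1)}{(2k+1)^2}\big(Q_{k-1}(\xi)-Q_{k+1}(\xi)\big)B_k(z).$$
Since $1-2\xi s+s^2\le(1-s)^2$, the second representation of $Q_k$ gives $Q_{k-1}(\xi)-Q_{k+1}(\xi)\ge\rho^k/k$. Consequently,
$$\int_{-1}^1P_k'(w)c(u,w)\,dw=t_ku+\theta_kB_k(z),\qquad \theta_k\ge\frac{(\kappa-1)\rho^k}{9k},$$
for some constants $t_k,\theta_k$. There is no constant term, because $c$ and $B_k$ both vanish at $u=0$.

Evaluating at $u=1$, where $B_k$ again vanishes, gives $|t_k|\le\kappa\int|P_k'|\le2k\kappa$. Since $u=c(u,-1)$, it follows that
$$B_k(z)=\int c(u,w)\,d\mu_k(w),\qquad \|\mu_k\|\le Ck^2\rho^{-k}.$$

Now put $G(z)=g((1-z)/2)$ and expand $G'=\sum_kG_kP_k$. Fix $\rho_*\in(\rho(\kappa_0),\rho)$. Cauchy's estimate, fact (C) on a slightly smaller ellipse, and orthogonality give $|G_k|\le C\|g\|_\infty\rho_*^k$. Integrating from $z=1$, we obtain
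$$g(u)-g(0)=-2G_0u+\sum_{k\ge1}\frac{G_k}{2k+1}B_k(z).$$
The series $\mu=-2G_0\delta_{-1}+\sum_{k\ge1}G_k\mu_k/(2k+1)$ converges in total variation and has the required properties. ∎

**Theorem 3.** *For $1<\kappa_0<\kappa$ there is a constant $C_1$ with the following property. Let $g$ be as in Lemma 3, with $g(0)=\sqrt\tau$ and $C_1\|g\|_\infty^2<1$. For every probability measure $\nu$ on $[0,1]$ and every $\epsilon>0$, there is a linear model satisfying Assumption 1 in which:*

1. *$X_i$ has total effect $\tau$;*
2. *$B(S)=\operatorname{Cov}(X_i,f\mid X_S)$ satisfies $\Delta(S)\le B(S)^2$ and $\int\mathbb E_u|B(S)-g(u)|^4\,d\nu(u)\le\epsilon$;*
3. *some input $X_*$ satisfies $|v(\gamma)-\mathbf 1\{*\in\gamma\}|\le C_1\|g\|_\infty^2$ for all $\gamma$.*

*Proof.* Fix $\kappa'\in(\kappa_0,\kappa)$ and $\eta\in(0,1)$ with $\kappa'(1+\eta)^2/(1-\eta)^2\le\kappa$. Use Scenario 1 and Lemmas 2 and 3 with $\kappa'$ in place of $\kappa$, and let $\mu$ represent $g$.

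Draw $w_1,\dots,w_n$ independently from $|\mu|/\|\mu\|$, and let $s_l=\pm1$ be the value of $d\mu/d|\mu|$ at $w_l$. Take independent blocks $W^1,\dots,W^n$ of size $n$ with these parameters. Take also independent standard normal variables $Z$ and $X_*$. The inputs are all the block coordinates, $X_*$, and
$$X_i=Z+\frac\eta{\sqrt n}\sum_lW^l_1.$$
The response function is
$$f=\sqrt\tau Z+\frac{\|\mu\|}{\eta\sqrt n}\sum_ls_lW^l_1+\beta_*X_* .$$
If $\mu=0$, the blocks are left out.

Every realization of the parameters and projections defines a Gaussian linear model. The covariance of $(Z,W^1,\dots,W^n,X_*)$ has spectrum in $[1,\kappa']$. The input vector is the image of this vector under a matrix within $\eta$ of the identity in operator norm. Hence Assumption 1 holds.

The first two terms of $f$ have total variance at most $\tau+\kappa'\|\mu\|^2/\eta^2\le C_1\|g\|_\infty^2$. Choose $\beta_*$ so that $\operatorname{Var}f=1$. This gives property 3. Property 1 holds because $f-E_{\sim i}f=\sqrt\tau Z$.

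Since $\operatorname{Var}(X_i\mid X_S)\ge1$, we have $\Delta(S)=B(S)^2/\operatorname{Var}(X_i\mid X_S)\le B(S)^2$. Independence of the blocks gives
$$B(S)=g(0)+\frac{\|\mu\|}n\sum_ls_l\operatorname{Var}(W^l_1\mid X_S).$$
Fix $u$, and regard both the model and $S$ as random. The summands are then independent, identically distributed and uniformly bounded. The mean of $B(S)$ is $g(0)+\int c_n(u,w)\,d\mu(w)$, which tends to $g(u)$. Thus $B(S)\to g(u)$ in $L^4$.

By dominated convergence, the mean over models of the integral in property 2 tends to zero. For large $n$, some realization makes that integral at most $\epsilon$. ∎

### 4.2 Exact Asymptotics

Let $\Phi_p(\kappa,\tau)$ and $T_p(\kappa,\tau)$ be the infima of $\phi$ and $T^s$ over all models in dimension $p$ that satisfy Assumptions 1 and 2 and have total effect $\tau$. The noise level is unrestricted. Define
$$\lambda_r(n)=\min\Big\{\int_0^1|F|^r:\ \deg F\le n,\ F(0)=1\Big\}.$$
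The Legendre expansion gives $\lambda_2(n)=(n+1)^{-2}$, with a minimizer bounded by one. Hence $\lambda_2(2n)\le\lambda_4(n)\le\lambda_2(n)$.

Dai et al. (2020, Theorem 1.1(i) and equation (1.7), applied to $\mathbb S^2$) prove that the following limit exists:
$$c_4:=\lim_{n\to\infty}n^2\lambda_4(n)=\frac1{4\pi}\inf\int_{\mathbb R^2}F^4 .$$
The infimum is over real $F\in L^4(\mathbb R^2)$ with $\|F\|_\infty=1$ and Fourier transform supported in the unit disc. The preceding inequalities show that $1/4\le c_4\le1$.

**Theorem 4.** *Fix $\kappa>1$ and the sequence in Assumption 2, and put*
$$d=\frac{\log(1/\tau)}{2\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}} .$$
*As $\tau\to0$,*
$$\lim_{p\to\infty}\Phi_p(\kappa,\tau)=\inf_p\Phi_p(\kappa,\tau)\sim\frac\tau{d^2},$$
$$\liminf_{p\to\infty}T_p(\kappa,\tau)\sim\limsup_{p\to\infty}T_p(\kappa,\tau)\sim\frac{c_4\tau^2}{d^2}.$$
*Linear responses suffice to approach both infima.*

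*Proof.* Appending irrelevant inputs shows that $\Phi_p$ is nonincreasing in $p$. Note that $\sqrt\tau=\rho^d$. Fix $\eta\in(0,1)$.

*Lower bounds.* Choose $\kappa_1>\kappa$ with $\rho(\kappa_1)^{1+\eta}<\rho$, and let $D=\lceil(1+\eta)d\rceil$. By Theorem 2, every omission profile $g$ is within $o(\sqrt\tau/d)$ of a polynomial of degree at most $D$. The error is uniform over $[0,1]$, over models and over dimensions. By (3) and the triangle inequality,
$$\phi\ge\int_0^1g^2\ge(1-o(1))\,\tau\lambda_2(D).$$

For the trigger index we must also control $\Lambda$. Put $h_j=\langle f,\mathbf H_{\sim j}f\rangle\ge0$. The spectral bounds of Section 3.1 give
$$1-v(S)\le\kappa\sum_{j\notin S}h_j,\qquad \sum_jh_j\le\sum_mmb_m^2,\qquad h_i\le\sum_mm\min\{\tau,b_m^2\}.$$
The last inequality uses $\langle f_m,\mathbf H_{\sim i}f_m\rangle\le m\|f_m-E_{\sim i}f_m\|^2$. Its right side tends to zero with $\tau$.

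It follows that $\mathbb E_u\Lambda\le(1+o(1))(1+4ku)$, for an integer $k$ depending only on $\kappa$ and $(b_m)$. Also $(1+4ku)(1-u)^{4k}\le1$. By Cauchy–Schwarz and (3),
$$\int_0^1\mathbb E_u\frac{\Delta^2}\Lambda\,du\ge\int_0^1\frac{g^4}{\mathbb E_u\Lambda}\,du\ge(1-o(1))\int_0^1\big(g(u)(1-u)^k\big)^4du\ge(1-o(1))\,\tau^2\lambda_4(D+k).$$
Since $0\le\Delta^2/\Lambda\le1$, Lemma 1 shows that $T^s$ is at least the left side minus $3/(p+1)$.

*Upper bounds.* Choose $\kappa_0\in(1,\kappa)$ with $\rho(\kappa_0)^{1-\eta}>\rho$, and now let $D=\lfloor(1-\eta)d\rfloor$. For $r\in\{2,4\}$, let $F$ attain $\lambda_r(D)$. Its $L^2$ norm is at most one, so the Legendre expansion gives $|F|\le D+1$ on $[0,1]$. By (B), the function $g=\sqrt\tau F$ satisfies
$$\sup_{\mathcal E_{\kappa_0}}|g|\le(D+1)\rho^d\rho(\kappa_0)^{-D}\to0 .$$

Apply Theorem 3 with Lebesgue measure and sufficiently small $\epsilon$. It yields a linear model with
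$$\int_0^1\mathbb E_u\Delta^{r/2}\,du\le(1+o(1))\,\tau^{r/2}\lambda_r(D),\qquad 4\operatorname{Var}v(\gamma)=1-o(1).$$
For $r=2$ this bounds $\phi$. For $r=4$, Lemma 1 gives $T^{\mathrm{Leb}}\le(1+o(1))\tau^2\lambda_4(D)$ once $\sigma$ is large enough. Fix such a $\sigma$ and append independent irrelevant inputs. Then $T^{\mathrm{Leb}}$ is unchanged, and $T^s\to T^{\mathrm{Leb}}$ as $p\to\infty$.

Letting $\eta\to0$ completes the proof. ∎

### 4.3 Other Subset Laws

Vannucci's subset law mixes over omission rates, whereas that of Becker et al. uses a single rate. This difference decides whether a dimension-free bound exists.

**Corollary 1.** *Fix $\kappa>1$ and $\nu\notin\{\delta_0,\delta_1\}$. Consider the infimum of $T^\nu$ over all dimensions, noise levels and models satisfying Assumptions 1 and 2 with total effect $\tau$. If $\nu$ has infinite support or an atom at $0$, this infimum is positive for every $\tau\in(0,1]$. Otherwise it is zero for all sufficiently small $\tau$.*

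*Proof.* An atom at $0$ gives $T^\nu\ge\nu(\{0\})\tau^2/5$.

Suppose that the support is infinite and that $T^\nu\to0$ along a sequence of models. By Theorem 2 and Montel's theorem, a subsequence of their profiles converges locally uniformly on $\mathcal E_\kappa$. By Lemma 1 and (3), the limit $g$ satisfies $\int g^4d\nu=0$. It therefore vanishes identically, contradicting $g(0)=\sqrt\tau$.

In the remaining case the support is a finite set $\{u_1,\dots,u_k\}\subset(0,1]$. Apply Theorem 3 to $g(u)=\sqrt\tau\prod_j(1-u/u_j)$. For small $\tau$, property 3 keeps $\operatorname{Var}v(\gamma)$ away from zero, while property 2 gives $\mathbb E\Delta^2\le\epsilon$. The limit in Lemma 1 finishes the proof. ∎

**Relationship with existing methods.** The spectral law behind Lemma 2 is due to Wachter (1980), and (4) comes from the potential theory of the prolate spheroid. The additional step here is to invert the kernel $c$, at the same exponential rate that appears in Theorem 2. This agreement is what makes the constants exact.

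## 5 An Illustrative Model of Optimal Dimension

Theorem 3 does not control the number of inputs, and Theorem 4 keeps $\kappa$ fixed. An explicit model removes both limitations, at the cost of absolute constants.

**Theorem 5.** *There are absolute constants $\tau_0,C>0$ such that the following holds for $\kappa\ge2$ and $0<\tau\le\tau_0$. With the infima restricted to linear responses,*
$$\Phi_p(\kappa,\tau)\asymp\frac{\tau}{\min\{p,\ \kappa\log^2(1/\tau)\}}\quad\text{for all }p\ge3,$$
$$T_p(\kappa,\tau)\asymp\frac{\tau^2}{\kappa\log^2(1/\tau)}\quad\text{for }p\ge C\kappa\log^2(1/\tau).$$
*The implied constants are absolute.*

Thus, for Gaussian linear models, the elementary bound $\phi\ge\tau/p$ has the right order exactly when $p=O(\kappa\log^2(1/\tau))$.

**Scenario 2.** Fix an integer $K\ge1$, and put $h=\kappa/2$, $M=3K+1$ and $\beta=1/50$. Let $N(s)=s-s^{4/5}$. For $0\le l\le2K$, define $x_l\ge1$ by $N(x_l)=l$. For $2K<l\le M$, put $x_l=K$. Set
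$$r_l=(x_l/K)^2,\qquad n_l=\lceil hK^2x_l^{-6/5}\rceil,\qquad 1\le l\le M.$$
On $[1,\infty)$ we have $1/5\le N'\le1$, so $l\le x_l\le1+5l$ for $l\le2K$. Therefore
$$r_l\le121,\qquad \prod_lr_l\ge(K!/K^K)^2\ge e^{-2K},\qquad \sum_ln_l\le ChK^2 .$$

Let $W_1,\dots,W_M$ be independent standard normal variables, and put $W_0=W_{M+1}=0$. Independently, let $(G_0,\dots,G_M)$ be centered Gaussian with tridiagonal covariance, unit variances and $\operatorname{Cov}(G_{l-1},G_l)=-\beta^2r_l$. With further independent standard normal variables $Z_{lk}$ and their block means $\bar Z_l$, define
$$V_j=G_j+\beta(W_j+W_{j+1}),\qquad 0\le j\le M,$$
$$X_{lk}=\frac{W_l}{\sqrt{n_l}}+\sqrt h\,(Z_{lk}-\bar Z_l),\qquad 1\le k\le n_l .$$
The inputs are $X_i=V_0$, the variables $V_1,\dots,V_{M-1}$, all the $X_{lk}$, and an independent standard normal $X_*$. The response is $f=\theta\,\mathbb E[V_M\mid X]+\beta_*X_*$, with coefficients chosen below.

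*Proof of Theorem 5.* The lower bounds follow from Theorem 1. For the upper bounds we analyze Scenario 2.

*Conditioning.* An orthogonal change of coordinates turns block $l$ into $W_l$ and $n_l-1$ independent variables of variance $h$. The covariance of $(V_0,\dots,V_M,W_1,\dots,W_M)$ differs from the identity by a matrix whose absolute row sums are below $1/5$. The input covariance therefore has spectrum in $[4/5,\max\{h,6/5\}]$, and Assumption 1 holds.

*Factorization of the gain.* Block $l$ has precision matrix $h^{-1}I+(1-h^{-1})\mathbf 1\mathbf 1^\top/n_l$, and $W_l=n_l^{-1/2}\sum_kX_{lk}$. If a fraction $\hat u_l$ of the block is omitted, the variance of $W_l$ given the rest of the block is
$$y_l=y(\hat u_l),\qquad y(u)=\frac{hu}{1+(h-1)u}.$$
Given the retained block coordinates, $V$ has a tridiagonal covariance matrix $J(y)\succeq J(0)$. Its off-diagonal entries are $\beta^2(y_l-r_l)$.

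If one of $V_1,\dots,V_{M-1}$ is omitted, deleting its row and column makes $J(y)$ block diagonal, with $V_0$ and $V_M$ in different blocks. Then $\Delta(S)=0$. Otherwise, with $A=\{1,\dots,M-1\}$, the Schur complement formula gives
$$|\operatorname{Cov}(V_0,V_M\mid X_S)|=\frac{\prod_l\beta^2|y_l-r_l|}{\det J_{AA}(y)} .$$
Now $\Delta(S)=\theta^2\operatorname{Cov}(V_0,V_M\mid X_S)^2/\operatorname{Var}(V_0\mid X_S)$. Both $\det J_{AA}(y)$ and $\operatorname{Var}(V_0\mid X_S)$ are smallest at $S={\sim}i$, where both are at most one. Hence
$$\Delta(S)\le\Delta({\sim}i)\prod_l(1-y_l/r_l)^2,\qquad \Delta({\sim}i)\ge\theta^2\beta^{4M}e^{-4K}.$$

Choose an absolute constant $C_0$ such that $\beta^{4M}e^{-4K}\ge100e^{-C_0K}$ and the number of inputs is at most $C_0\kappa K^2$. Whenever $\tau\le e^{-C_0K}$, some $\theta\in(0,1/10]$ gives $\Delta({\sim}i)=\tau$. Choose $\beta_*$ so that $\operatorname{Var}f=1$; then $\beta_*^2\ge0.98$.

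Lemma 4 in the Appendix now gives, for $r=1,2$,
$$\mathbb E_u\Delta^r\le\frac{C\tau^r}{(1+hK^2u)^{2r}},\qquad \int_0^1\mathbb E_u\Delta^r\,du\le\frac{C\tau^r}{\kappa K^2}.\tag{5}$$

*Choice of parameters.* Let $\tau_0=e^{-C_0}$. If $p\ge C_0\kappa$, take the largest $K$ with $\tau\le e^{-C_0K}$ and $C_0\kappa K^2\le p$, and append irrelevant inputs to reach dimension $p$. If $2C_0\le p<C_0\kappa$, use $K=1$ with $p/C_0$ in place of $\kappa$. In both cases (5) gives the bound on $\Phi_p$. If $p<2C_0$, an independent additive model suffices.

For the trigger index take $\sigma=1$, so that $q(S)-q(S\cup i)\le\Delta(S)/2$. Vannucci's law is at most four times the Shapley law, so (5) bounds the numerator. The input $X_*$ is included with probability $(p+1)/(2p)\in[1/2,2/3]$. We have $q^2\le1.02$ when it is included and $q^2\ge1.98$ when it is not. The denominator is therefore bounded below by an absolute constant. ∎

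**Relationship with existing methods.** Each link of Scenario 2 is a triangle in which two contributions to a partial covariance nearly cancel, a familiar source of unfaithfulness (Uhler et al., 2013). Here each link cancels at a different omission rate. The placement of these zeros follows the idea behind fast decreasing polynomials (Ivanov and Totik, 1990). The unequal block sizes keep the dimension of order $\kappa K^2$.

## 6 Conclusion

For Gaussian inputs with bounded condition number and smooth responses, a small Shapley effect certifies a small total effect in every dimension. The trigger index does the same once the dimension is large, and (1) covers bounded dimension. As $p\to\infty$, the loss due to collinearity is a squared logarithm, with the exact constants of Theorem 4. Those constants are the same for linear and smooth nonlinear responses.

Randomizing the subset size is essential to this guarantee. No dimension-free bound holds for small total effects when each input is included by a fair coin.

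The results concern population indices, so estimation error must be added when they are used with fitted metamodels. Our construction approaches the constant $c_4$ at large noise levels; we have not determined the best constant at a prescribed noise level. The sharp order of $T_p$ for $p$ below $\kappa\log^2(1/\tau)$, and an extension to non-Gaussian inputs, also remain open.

## Appendix: The Product Estimate

**Lemma 4.** *In Scenario 2, at omission rate $u\in[0,1]$,*
$$\Big\|\prod_{l=1}^M(1-y_l/r_l)\Big\|_4\le\frac{C}{1+hK^2u},$$
*where $C$ is an absolute constant.*

*Proof.* The case $u=0$ is immediate, so let $u>0$. The $y_l$ are independent, so the norm equals $\prod_lF_l$, where $F_l=\|1-y_l/r_l\|_4$. Put $x=K\sqrt{y(u)}\le K$.

*A single factor.* The function $y$ is increasing and concave, with $y(0)=0$ and $y(u)\le hu$. Hence $|y_l-y(u)|\le(y(u)/u)|\hat u_l-u|$. The binomial fourth moment gives $\mathbb E(\hat u_l-u)^4\le3u^2/n_l^2+u/n_l^3$. Together these imply
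$$\|y_l-y(u)\|_4\le C\big(y(u)^{1/2}(h/n_l)^{1/2}+y(u)^{1/4}(h/n_l)^{3/4}\big).$$
By the choice of $n_l$,
$$F_l\le|1-x^2/x_l^2|+C\big(x\,x_l^{-7/5}+x^{1/2}x_l^{-11/10}\big).\tag{6}$$

We claim that
$$\prod_{l\le3K}F_l\le\frac C{1+x^2}.\tag{7}$$
If $x\le1$, then $F_l\le1+Cx_l^{-11/10}$, and (7) follows because $\sum_lx_l^{-11/10}\le C$. Assume now that $x>1$.

*The first $2K$ factors.* For $l\le2K$, the interval $[x_{l-1},x_l]$ has $dN$-mass one and length at most five. For $s$ in this interval, (6) gives
$$F_l\le|1-x^2/s^2|+C\big(x^2s^{-3}+xs^{-7/5}+x^{1/2}s^{-11/10}\big).$$
Take logarithms, integrate against $dN$ and sum. Using $N'\le1$,
$$\sum_{l\le2K}\log F_l\le\int_1^{x_{2K}}\log\Big|1-\frac{x^2}{s^2}\Big|\,dN(s)+\int_1^\infty\log\Big(1+C\,\frac{x^2/s+xs^{3/5}+x^{1/2}s^{9/10}}{|s^2-x^2|}\Big)ds .$$

In the second integral, the ranges $s\le x/2$ and $s\ge2x$ contribute $O(x^{3/5})$, by $\log(1+t)\le t$. Between them the integrand is at most $\log(1+Cx^{3/5}/|s-x|)$, which contributes $O(x^{3/5}\log2x)$.

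For the first integral, use the classical identity
$$\int_0^\infty\log|1-x^2/s^2|\,d(s^b)=\pi x^b\cot(\pi b/2),\qquad 0<b<2,$$
with $b=1$ and $b=4/5$. Removing the range $s<1$ changes the value by $O(\log2x)$. Removing the range $s>x_{2K}\ge2K$ adds at most $\int_{2K}^\infty\frac43x^2s^{-2}ds\le x^2/K$. Therefore
$$\sum_{l\le2K}\log F_l\le-\pi\cot(2\pi/5)\,x^{4/5}+\frac{x^2}K+Cx^{3/5}\log2x .$$

*The next $K$ factors.* Here $x_l=K\ge x$. By (6) and $\log t\le t-1$, their logarithms sum to at most $-x^2/K+Cx^{3/5}$. Since $\cot(2\pi/5)>0$, this proves (7).

*The last factor.* We have $r_M=1$, $n_M\ge h$ and $0\le1-y_M\le(1+h\hat u_M)^{-1}$. Chernoff's bound gives $\mathbb P(\hat u_M<u/2)\le e^{-hu/8}$, so $F_M\le C/(1+hu)$.

Finally, $y(u)\ge hu/(1+hu)$ implies $(1+x^2)(1+hu)\ge1+hK^2u$. Combining this with (7) proves the lemma. ∎
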